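# Technical Note: Robust Nested Logit Assortments under Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assortments that maximize worst-case revenue under a nested logit model of any depth, with known dissimilarity parameters in (0,1) and uncertain mean utilities. If the mean utilities lie in a compact convex set, then some optimal assortment is ordered by revenue within every nest, however the set couples the nests. If the uncertainty separates across the nodes of the tree and is convex below the root, then we characterize the largest optimal assortment and find a near-optimal one with polynomially many convex programs. This case contains the theorem of Rusmevichientong and Topaloglu for the multinomial logit model with positive weights, and our results answer their question about nested logit. The structure survives although min-max equality can fail by an arbitrarily large factor. Counterexamples and hardness results show why the assumptions are needed.

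## 1. Introduction and Problem Formulation

A firm that selects its assortment with an estimated choice model can guard against estimation error by maximizing its worst-case revenue over a set of plausible parameters. Rusmevichientong and Topaloglu (2009, 2012) solve this problem for the multinomial logit model. They show that the robust assortment is the union of the assortments that are optimal for the individual parameter values, and so consists of the products with the highest revenues. Their 2009 note closes by asking whether the analysis extends to the nested logit model.

Later work has gone in other directions. Désir et al. (2024) treat the Markov chain model with row-wise uncertainty and prove that the max-min and min-max revenues agree, as they do under multinomial logit. Wang et al. (2024) study when randomizing the assortment improves the worst case. Sturt (2021) considers ranking-based models, and Lu et al. (2026) consider divergence balls around multinomial logit choice probabilities. For nested logit with *known* parameters, Davis et al. (2014) show that it is optimal to order by revenue within each nest, and Li et al. (2015) solve the problem on trees of any depth. Mai and Jaillet (2019) study robust *pricing* under generalized extreme value models, including nested logit, and obtain saddle points. We know of no earlier structural result for robust nested logit assortments.

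In this paper, we give such a result. It cannot be obtained by optimizing against one worst-case parameter, because the robust assortment may be suboptimal for every parameter in the uncertainty set.

We begin with the model. The products $1,\dots,n$ are the leaves of a tree with root $0$ and depth $d$. The other $m$ nodes are the nests. We write $p(j)$ for the parent of node $j$, $C(j)$ for its children and $N_j$ for the products at or below it. Product $i$ has revenue $w_i>0$, and $\bar w=\max_i w_i$. Nest $k$ has a known dissimilarity parameter $\gamma_k\in(0,1)$. Every node $j\ne0$ has an unknown weight $v_j>0$.

Given an assortment $S$, set $V_i=\mathbf 1\{i\in S\}$ and $R_i=w_i$ for each product. At the other nodes, set
$$D_k=\sum_{j\in C(k)}v_jV_j,\qquad R_k=\frac{\sum_{j\in C(k)}v_jV_jR_j}{D_k},\qquad V_k=D_k^{\gamma_k}\quad(k\neq0),$$
where $0/0=0$. The expected revenue is $f(S,\mathbf v)=D_0R_0/(1+D_0)$. A tree without nests gives the multinomial logit model. For a nonempty compact set $\mathcal V$ of positive weight vectors, we consider
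$$\text{(Robust Nested Logit)}\qquad Z^*(\mathcal V)=\max_{S\subseteq\{1,\dots,n\}}\ \min_{\mathbf v\in\mathcal V}f(S,\mathbf v).$$

Let $y_i(\mathbf v)$ be the value of $D_0$ when $S=\{i\}$. This is the odds of a purchase when $i$ is offered alone, and $\log y_i$ is the mean utility of $i$. Call a set *upper convex* if every convex combination of its points is coordinatewise at least some point of the set. Convex sets are upper convex. By the arithmetic-geometric mean inequality, so are sets that become convex after taking logarithms. We use either of two conditions.

* **Joint condition.** The set $\mathbf y(\mathcal V)$ is upper convex.
* **Separable condition.** We have $\mathcal V=\mathcal V_0\times\prod_{\text{nests }k}\mathcal V_k$, where $\mathcal V_k$ constrains $(v_j:j\in C(k))$ and is upper convex for every nest. The compact set $\mathcal V_0$ at the root is arbitrary.

The joint condition holds whenever the mean utilities range over a convex set. For example, they may be linear in product features, with coefficients in a confidence ellipsoid.

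A *threshold vector* $\mathbf t$ has an entry for the root and for each nest, with $0\le t_0\le\bar w$ and $t_{p(k)}\le t_k\le\bar w$. Let $\mathcal T$ be the set of these vectors. The *threshold assortment*
$$S(\mathbf t)=\{i:w_i\ge t_{p(i)}\}$$
is ordered by revenue among the products that share a parent. For $a,b\geq 0$, let
$$\Psi_k(a,b)=\Big(\frac a{\gamma_k}\Big)^{\gamma_k}\Big(\frac b{1-\gamma_k}\Big)^{1-\gamma_k}.$$
Define $G_j(\mathbf t,\mathbf v)$ at the products, the nests and the root, respectively, by
$$G_i=(w_i-t_{p(i)})^+,\qquad G_k=\Psi_k\Big(\sum_{j\in C(k)}v_jG_j,\ t_k-t_{p(k)}\Big),\qquad G_0=\sum_{j\in C(0)}v_jG_j.\tag{1}$$
Our main result is proved in Section 2.

**Theorem 1.1 (Robust Nested Assortments).** *Under either the joint or the separable condition,*
$$Z^*(\mathcal V)=\max\Big\{t_0:\ \mathbf t\in\mathcal T,\ \min_{\mathbf v\in\mathcal V}G_0(\mathbf t,\mathbf v)\ge t_0\Big\},\tag{2}$$
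*and $S(\mathbf t)$ is an optimal assortment for every maximizer $\mathbf t$.*

Under the separable condition, we can find the thresholds one node at a time. Let $\sigma_k(\mathbf x)=\min_{\mathbf a\in\mathcal V_k}\sum_{j\in C(k)}a_jx_j$. For $u\ge0$, define at the products and nests
$$g_i(u)=(w_i-u)^+,\qquad g_k(u)=\max_{s\ge u}\Psi_k\big(\sigma_k(\mathbf g(s)),\,s-u\big),$$
and let $\tau_k(u)$ be the smallest maximizer.

**Theorem 1.2 (Largest Robust Assortment).** *Under the separable condition, $Z^*(\mathcal V)$ is the unique solution of $z=\sigma_0(\mathbf g(z))$. Set $t_0^*=Z^*(\mathcal V)$ and $t_k^*=\tau_k(t^*_{p(k)})$. Then $S^*(\mathcal V):=S(\mathbf t^*)$ is optimal and contains every optimal assortment.*

**Corollary 1.3 (Variety as a Hedge).** *Let $\mathcal V\subseteq\mathcal V'$ both satisfy the separable condition.*

*(a) If $\mathcal V[\mathbf a]$ is obtained by replacing $\mathcal V_0$ with $\{\mathbf a\}$, then $S^*(\mathcal V)=\bigcup_{\mathbf a\in\mathcal V_0}S^*(\mathcal V[\mathbf a])$.*

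*(b) If $j\in C(0)$ and $\mathcal V_k=\mathcal V'_k$ for all nests $k$ at or below $j$, then $S^*(\mathcal V)\cap N_j\subseteq S^*(\mathcal V')$.*

Without nests, every compact set is separable. For positive weights, the corollary then gives Theorem 1.1 of Rusmevichientong and Topaloglu (2009) and the inclusion in their Corollary 1.2. With nests, it says that a top-level category gains variety when the uncertainty *outside* that category grows.

We next turn to computation. Each convex program below has at most $m+1$ variables. Evaluating its functions takes one convex minimization over the convex hull of $\mathbf y(\mathcal V)$ in part (a), and one linear minimization over each $\mathcal V_k$ in part (b).

**Theorem 1.4 (Computation).** *(a) Under the joint condition, an optimal assortment is obtained by solving at most $(n+1)^{m+1}$ convex programs.*

*(b) Under the separable condition, for $\epsilon\in(0,1/2]$, an assortment with worst-case revenue at least $Z^*(\mathcal V)-\epsilon\bar w$ is obtained by solving $O(nd\log(d/\epsilon))$ convex programs, each to relative accuracy $\Theta(\epsilon/(d\log(d/\epsilon)))$.*

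The last theorem marks the limits of these results.

**Theorem 1.5 (Limits).** *The following hold for trees of depth two.*

*(a) For every $M$, there is an instance satisfying both conditions in which $\min_{\mathbf v}\max_Sf(S,\mathbf v)\ge MZ^*(\mathcal V)$ and $S^*(\mathcal V)\subsetneq S^*(\{\mathbf v\})$ for every $\mathbf v\in\mathcal V$.*

*(b) If the mean utilities range over the convex hull of finitely many given scenarios, then it is NP-hard to find an assortment within a factor $2^n$ of optimal. Under the exponential time hypothesis, this cannot be done in time $\phi(m)I^{o(m)}$ for any function $\phi$, where $I$ is the input length.*

*(c) With one nest and an arbitrary finite set $\mathcal V$, approximation within any constant factor is NP-hard, and all threshold assortments may earn only $O(n^{-1/2})Z^*(\mathcal V)$ in the worst case.*

*(d) For every $\alpha>1$, there is an instance in which $\{(y_1^\alpha,\dots,y_n^\alpha):\mathbf y\in\mathbf y(\mathcal V)\}$ is convex and no threshold assortment is optimal.*

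*(e) With known weights and a dissimilarity parameter that ranges over an interval, it is possible that no threshold assortment is optimal.*

By part (a), uncertainty *inside* a nest can shrink the assortment, so the union formula does not extend to all parameters. By part (b), the exponent in Theorem 1.4(a) has the right order under the exponential time hypothesis. Part (d) is sharp, since for $0<\alpha\le1$ the same convexity implies the joint condition.

## 2. Proof of Theorem 1.1

We use three lemmas. The first two compare $G_j$ with the surplus $H_j(u)=V_j(R_j-u)$, whose dependence on $S$ and $\mathbf v$ we suppress. The definitions give
$$\sum_{j\in C(k)}v_jH_j(u)=D_k(R_k-u),\tag{3}$$
$$f(S,\mathbf v)\ge z\iff\sum_{j\in C(0)}v_jH_j(z)\ge z.\tag{4}$$
The function $\Psi_k$ is concave and nondecreasing, and $\Psi_k(Da,b)=D^{\gamma_k}\Psi_k(a,b)$. By the arithmetic-geometric mean inequality, $\Psi_k(a,b)\le a+b$, with equality when $(1-\gamma_k)a=\gamma_kb$.

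**Lemma 2.1 (Lower Bound).** *If $S=S(\mathbf t)$ with $\mathbf t\in\mathcal T$, then $H_j(t_{p(j)})\ge G_j(\mathbf t,\mathbf v)$ for all $\mathbf v$ and all $j\ne0$.*

*Proof.* We use induction from the leaves, where equality holds. At a nest $k$, the induction hypothesis and (3) give $D_k(R_k-t_k)\ge\sum_{j\in C(k)}v_jG_j\ge0$. If $D_k=0$, then $G_k=0=H_k(t_{p(k)})$. Otherwise $R_k\ge t_k$, and
$$H_k(t_{p(k)})\ge D_k^{\gamma_k}\,\Psi_k(R_k-t_k,\ t_k-t_{p(k)})=\Psi_k\big(D_k(R_k-t_k),\ t_k-t_{p(k)}\big)\ge G_k.\qquad\square$$

The reverse inequality holds for every assortment if the thresholds may depend on $\mathbf v$. Fix $S$ and $z\in[0,\bar w]$, and define $\mathbf T(\mathbf v)\in\mathcal T$ by
$$T_0=z,\qquad T_k=T_{p(k)}+(1-\gamma_k)(R_k-T_{p(k)})^+.$$
These thresholds come from the analysis with known parameters; see Gallego and Topaloglu (2014) and Li et al. (2015). Since the weights are positive, $\mathbf T$ is continuous.

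**Lemma 2.2 (Upper Bound).** *If $\mathbf t=\mathbf T(\mathbf v)$, then $H_j(t_{p(j)})\le G_j(\mathbf t,\mathbf v)$ for all $j\ne0$. At a nest with $H_k(t_{p(k)})>0$,*
$$H_k(t_{p(k)})=\Psi_k\Big(\sum_{j\in C(k)}v_jH_j(t_k),\ t_k-t_{p(k)}\Big).\tag{5}$$

*Proof.* The inequality is immediate at products and at nests with $H_k(t_{p(k)})\le0$. At any other nest, $\Delta=R_k-t_{p(k)}$ is positive, $R_k-t_k=\gamma_k\Delta$ and $t_k-t_{p(k)}=(1-\gamma_k)\Delta$. By (3), the right side of (5) equals $D_k^{\gamma_k}\Delta$, which proves (5). The inequality follows by induction, because $\Psi_k$ is nondecreasing. $\square$

The third lemma finds a parameter that is worst for its own thresholds. Mai and Jaillet (2019) combine convexity with a scalar fixed point in a related way for pricing. Under the separable condition, write $\hat G_j(\mathbf t)=\min_{\mathbf v\in\mathcal V}G_j(\mathbf t,\mathbf v)$. Disjoint subtrees use different factors of $\mathcal V$, so
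$$\hat G_k=\Psi_k\big(\sigma_k(\hat{\mathbf G}),\ t_k-t_{p(k)}\big),\qquad\hat G_0=\sigma_0(\hat{\mathbf G}).\tag{6}$$

**Lemma 2.3 (Fixed Point).** *Assume the joint condition, or the separable condition with $\mathcal V_0$ convex. For every $S$ and $z\in[0,\bar w]$, there is $\mathbf v\in\mathcal V$ that minimizes $G_0(\mathbf t,\cdot)$ over $\mathcal V$, where $\mathbf t=\mathbf T(\mathbf v)$. In the separable case, we can also require*
$$\sum_{j\in C(k)}v_j\hat G_j(\mathbf t)=\sigma_k(\hat{\mathbf G}(\mathbf t))\quad\text{at the root and at every nest }k,\tag{7}$$
*so that $G_j(\mathbf t,\mathbf v)=\hat G_j(\mathbf t)$ at every node.*

*Proof.* We first record a selection principle. Let $\mathcal U$ be a compact upper convex set of positive vectors. Let $\varphi(\mathbf t,\mathbf x)$ be continuous, and convex and nondecreasing in $\mathbf x>0$. Then, for $\eta>0$, the function $\varphi(\mathbf t,\mathbf x)+\eta\|\mathbf x\|_2^2$ has a unique minimizer over $\mathcal U$. Indeed, the midpoint of two distinct minimizers would have a strictly smaller value, and so would a point of $\mathcal U$ below that midpoint. By uniqueness and compactness, the minimizer is continuous in $\mathbf t$.

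*Case 1: the joint condition.* For a nest $k$, multiply the weights of its children by $v_k^{1/\gamma_k}$ and then replace $v_k$ by $1$. This leaves $\mathbf y$, $G_0$ and all $R_j$ unchanged. Doing so from the top down makes all nest weights equal to $1$ and gives $v_i=y_i^{1/\Gamma_{p(i)}}$. Here $\Gamma_0=1$ and $\Gamma_k=\gamma_k\Gamma_{p(k)}$. Thus $\mathbf T$ and $G_0$ depend on $\mathbf v$ only through $\mathbf y$, and do so continuously.

With this normalization, fix $\mathbf t$ and put $Q_j=(v_jG_j)^{\Gamma_{p(j)}}$. There are constants $c_j\ge0$, depending on $\mathbf t$ but not on $\mathbf y$, such that
$$Q_i=c_iy_i,\qquad Q_k=c_k\Big(\sum_{j\in C(k)}Q_j^{1/\Gamma_k}\Big)^{\Gamma_k},\qquad G_0=\sum_{j\in C(0)}Q_j.$$
Since $1/\Gamma_k\geq1$, the middle expression is a multiple of a norm that is nondecreasing on the nonnegative orthant. By induction, $G_0$ is convex and nondecreasing in $\mathbf y$.

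The selection principle, with $\varphi=G_0$ and $\mathcal U=\mathbf y(\mathcal V)$, gives a continuous minimizer $\mathbf y^\eta(\mathbf t)$. By Brouwer's theorem, the map $\mathbf t\mapsto\mathbf T(\mathbf y^\eta(\mathbf t))$ has a fixed point $\mathbf t^\eta$ in the polytope $\mathcal T$. Let $\eta\to0$ along a sequence on which $(\mathbf t^\eta,\mathbf y^\eta(\mathbf t^\eta))$ converges. The limit $(\mathbf t,\mathbf y)$ satisfies $\mathbf t=\mathbf T(\mathbf y)$, and $\mathbf y$ minimizes $G_0(\mathbf t,\cdot)$. Take any $\mathbf v\in\mathcal V$ with these odds.

*Case 2: the separable condition.* Apply the selection principle to each $\mathcal V_k$, including $\mathcal V_0$, with $\varphi(\mathbf t,\mathbf a)=\sum_{j\in C(k)}a_j\hat G_j(\mathbf t)$. The minimizers together form a continuous map $\mathbf v^\eta:\mathcal T\to\mathcal V$. The same fixed point and limit argument gives $\mathbf t=\mathbf T(\mathbf v)$ and (7). Induction using (6) then gives $G_j(\mathbf t,\mathbf v)=\hat G_j(\mathbf t)$. $\square$

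*Proof of Theorem 1.1.* Both $G_0$ and the sum in (4) are linear in $(v_j:j\in C(0))$. In the separable case, replacing $\mathcal V_0$ by its convex hull therefore changes neither (2) nor the worst-case revenue of any assortment. We make this replacement.

The feasible set of (2) is compact and contains $\mathbf 0$. If $\mathbf t$ is feasible, then Lemma 2.1 and (4) give $f(S(\mathbf t),\mathbf v)\ge t_0$ for all $\mathbf v\in\mathcal V$. It remains to find a feasible vector with $t_0=Z^*(\mathcal V)$.

Let $S$ be optimal, let $z=Z^*(\mathcal V)$, and take $\mathbf v$ and $\mathbf t$ from Lemma 2.3. By (4) and Lemma 2.2,
$$t_0=z\le\sum_{j\in C(0)}v_jH_j(z)\le G_0(\mathbf t,\mathbf v)=\min_{\mathbf v'\in\mathcal V}G_0(\mathbf t,\mathbf v').$$
Hence $\mathbf t$ is feasible. $\square$

## 3. Proofs of Theorem 1.2 and Corollary 1.3

Let $\bar w_j=\max_{i\in N_j}w_i$. We first collect the properties of the recursion.

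**Lemma 3.1 (Monotone Thresholds).** *Each $g_j$ is continuous and nonincreasing, and $g_j(u)>0$ exactly when $u<\bar w_j$. Each $\tau_k$ is nondecreasing and satisfies $\tau_k(u)\le\max\{u,\bar w_k\}$.*

*Proof.* The claims about $g_j$ follow by induction on writing $s=u+b$, where $b$ can be restricted to $[0,\bar w]$. They imply that $\tau_k(u)=u$ if $u\ge\bar w_k$, and that $u<\tau_k(u)<\bar w_k$ otherwise.

It remains to prove monotonicity for $u<u'<\bar w_k$. We use the elementary inequality
$$(s'-u)^+(s-u')^+\le(s'-u')^+(s-u)^+\qquad\text{for }s\le s',\ u\le u'.\tag{8}$$
Write $P(s,u)=\Psi_k(\sigma_k(\mathbf g(s)),s-u)$, and suppose that $s=\tau_k(u')<s'=\tau_k(u)$. Since $s'$ is the smallest maximizer for $u$, we have $P(s',u)>P(s,u)$. Also, $P(s,u')\ge P(s',u')$ and $P(s,u')>0$. Thus $P(s',u)P(s,u')>P(s',u')P(s,u)$, which contradicts (8). $\square$

*Proof of Theorem 1.2.* By (6) and induction, $\hat G_j(\mathbf t)\le g_j(t_{p(j)})$, with equality everywhere if $t_k=\tau_k(t_{p(k)})$ at every nest. This choice lies in $\mathcal T$ by Lemma 3.1. Hence (2) has a feasible vector with $t_0=z$ exactly when $\sigma_0(\mathbf g(z))\ge z$. The left side is continuous, nonincreasing and zero at $\bar w$. Theorem 1.1 now gives the equation for $Z^*(\mathcal V)$ and the optimality of $S(\mathbf t^*)$.

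Let $S$ be any optimal assortment. As before, we may assume that $\mathcal V_0$ is convex. Take $\mathbf v$ and $\mathbf t$ from Lemma 2.3 with $z=Z^*(\mathcal V)$. Then $H_j(t_{p(j)})\le\hat G_j(\mathbf t)\le g_j(t_{p(j)})$ for all $j\neq0$. Call $j$ *tight* if both inequalities are equalities. By (7),
$$\sum_{j\in C(k)}v_jH_j(t_k)\le\sum_{j\in C(k)}v_j\hat G_j(\mathbf t)=\sigma_k(\hat{\mathbf G}(\mathbf t))\le\sigma_k(\mathbf g(t_k)).\tag{9}$$
The weights are positive, so $\sigma_k$ is strictly increasing in each coordinate. Equality throughout (9) therefore makes every child of $k$ tight. At the root, the left side is at least $z$ by (4) and the right side equals $z$. So the children of the root are tight.

We claim that if $j$ is tight and $u:=t_{p(j)}\ge t^*_{p(j)}$, then $S\cap N_j\subseteq S(\mathbf t^*)$. Applied to the children of the root, the claim finishes the proof. We prove it by induction from the leaves.

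*Case 1: $j$ is a product.* If $j\in S$, then tightness gives $w_j-u=(w_j-u)^+$. Thus $w_j\ge u\ge t^*_{p(j)}$.

*Case 2: $j$ is a nest and $u<\bar w_j$.* Here $H_j(u)=g_j(u)>0$. By (5) and (9),
$$g_j(u)=H_j(u)\le\Psi_j\big(\sigma_j(\mathbf g(t_j)),\,t_j-u\big)\le g_j(u).$$
So (9) holds with equality at $j$, and $t_j$ is a maximizer in the definition of $g_j(u)$. The children of $j$ are therefore tight, and $t_j\ge\tau_j(u)\ge t_j^*$. The induction hypothesis applies to each child.

*Case 3: $j$ is a nest and $u\ge\bar w_j$.* Here $H_j(u)=0$. If $S\cap N_j$ is nonempty, then $R_j=u$. Since $R_j$ is an average of the revenues in $S\cap N_j$ with positive coefficients, all these revenues equal $u$. By Lemma 3.1, $t_k^*\le u$ for every nest $k$ at or below $j$. The claim follows. $\square$

*Proof of Corollary 1.3.* (a) The value $z_{\mathbf a}=Z^*(\mathcal V[\mathbf a])$ solves $z=\sum_{j\in C(0)}a_jg_j(z)$. Thus $z_{\mathbf a}\ge Z^*(\mathcal V)$, with equality when $\mathbf a$ attains $\sigma_0(\mathbf g(Z^*(\mathcal V)))$. The maps $\tau_k$ are nondecreasing and do not depend on $\mathbf a$. Hence $S^*(\mathcal V[\mathbf a])\subseteq S^*(\mathcal V)$ for all $\mathbf a$, with equality for some $\mathbf a$.

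(b) We have $Z^*(\mathcal V')\le Z^*(\mathcal V)$, and the two problems have the same maps $\tau_k$ at and below $j$. So no threshold faced by a product in $N_j$ is larger under $\mathcal V'$. $\square$

## 4. Proof of Theorem 1.4

For an assortment $S$, let $\mathcal T(S)=\{\mathbf t\in\mathcal T:t_{p(i)}\le w_i\text{ for all }i\in S\}$. Define $G^S_j$ by (1), except that $G_i^S=0$ for products outside $S$. On $\mathcal T(S)$ the product terms are affine in $\mathbf t$, so every $G_j^S$ is concave in $\mathbf t$. Hence
$$\mathrm P(S):\qquad\max\Big\{t_0:\ \mathbf t\in\mathcal T(S),\ \min_{\mathbf v\in\mathcal V}G_0^S(\mathbf t,\mathbf v)\ge t_0\Big\}$$
is a convex program. The inner minimum is evaluated as stated before the theorem, because both (6) and the convexity and monotonicity in $\mathbf y$ carry over to $G^S$. Since $G_0^S\le G_0$, every feasible $\mathbf t$ is feasible for (2), and so $S(\mathbf t)$ has worst-case revenue at least $t_0$.

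*Proof of part (a).* An optimal $\mathbf t$ in (2) is feasible for $\mathrm P(S(\mathbf t))$. It therefore suffices to solve $\mathrm P(S)$ for each choice of a revenue cutoff at each of the $m+1$ internal nodes. $\square$

*Proof of part (b).* We build short lists of candidate assortments from the leaves upward, as Li et al. (2015) do for known parameters. Set
$$L=\lceil\log_2(1+2d/\epsilon)\rceil,\qquad\delta=\frac{\bar w}{2^L-1},\qquad\eta=\frac{\epsilon}{2(dL+1)},\qquad\rho=(1-\eta)^L.$$
Suppose that $u\in[0,\bar w]$ exceeds no revenue in $S\cap N_j$. Let $h_j(S,u)$ be the maximum of $\min_{\mathbf v}G_j^S$ over the thresholds at and below $j$, subject to $t_{p(j)}=u$ and the constraints of $\mathcal T(S)$ for that subtree. As in (6), at a nest we have
$$h_k(S,u)=\max_s\Psi_k\big(\sigma_k(\mathbf h(S,s)),\,s-u\big),$$
where $s\in[u,\bar w]$ exceeds no revenue in $S\cap N_k$.

A *schedule* for $j$ is a list of at most $|N_j|$ pairs $(b,S)$, in nondecreasing order of $b$, such that $S\subseteq N_j$ and all revenues in $S$ are at least $b$. Let $S_j(u)$ be the set in the first pair with $b\ge u$, or the empty set if there is none. For each node $j\ne0$ of height $\ell$, we construct a schedule with
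$$h_j(S_j(u),u)\ge\rho^{\ell}g_j(u+\ell\delta)\qquad\text{for all }u\in[0,\bar w].\tag{10}$$
For a product, the single pair $(w_j,\{j\})$ works. Now consider a nest $k$ of height $\ell$.

*Step 1: pooling.* Let $b_1<\dots<b_q$ be the distinct values of $b$ in the schedules of the children, so that $q\le|N_k|$, and put $b_0=0$. The set $\bigcup_{j\in C(k)}S_j(s)$ is constant on $(b_{r-1},b_r]$, and on $[0,b_1]$ when $r=1$. Call it $S^r$. Its revenues are at least $b_r$. Define
$$F_r(u)=\max_{s\in[b_{r-1},b_r]}\Psi_k\big(\sigma_k(\mathbf h(S^r,s)),\,(s-u)^+\big).$$
This function is nonincreasing and vanishes for $u\ge b_r$. For $u<b_r$, it is at most $h_k(S^r,u)$. Indeed, it is the value of the convex program that defines $h_k(S^r,u)$ with the added constraint $b_{r-1}\le t_k\le b_r$. Moreover,
$$\max_rF_r(u)\ge\rho^{\ell-1}g_k(u+(\ell-1)\delta).\tag{11}$$
To see this when the right side is positive, take $s=\tau_k(u+(\ell-1)\delta)-(\ell-1)\delta$ and apply (10) to the children at $s$. Some child has a positive value there, so $s\le b_q$.

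*Step 2: searching.* By (8),
$$F_{r'}(u)F_r(u')\le F_{r'}(u')F_r(u)\qquad\text{for }r<r',\ u<u'.\tag{12}$$
We use the standard divide-and-conquer search for monotone matrices; see Aggarwal et al. (1987). Start with the grid $\{\delta,2\delta,\dots,\bar w\}$ and the index range $\{1,\dots,q\}$. At the middle grid point $x$, compute each $F_r(x)$ in the range from below, within a factor $1-\eta$. Let $r(x)$ be the largest index with the highest computed value. Recurse on the grid points left of $x$, keeping the indices at most $r(x)$, and on those right of $x$, keeping the indices at least $r(x)$. A range with one index needs no evaluation.

If $F_{r(x)}(x)>0$, then (12) shows that $F_{r(x)}\ge(1-\eta)F_r$ at every grid point where $r$ has just been discarded. Otherwise, all functions in the range vanish at $x$ and to its right, and no index is discarded on its left. There are $L$ rounds, so $r(\cdot)$ is nondecreasing and
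$$F_{r(x)}(x)\ge\rho\max_rF_r(x)\qquad\text{at every grid point }x.\tag{13}$$
The ranges in one round overlap only at their endpoints. Hence the search uses at most $2qL$ evaluations.

*Step 3: the new schedule.* For each index $r$ that is used, in increasing order, list the pair $(\min\{x_r,b_r\},S^r)$. Here $x_r$ is the largest grid point assigned to $r$.

To check (10) at $u$, let $x$ be the first grid point with $x\ge u$, so that $x\le u+\delta$, and let $r=r(x)$. By (11) and (13), $F_r(x)\ge\rho^\ell g_k(u+\ell\delta)$. If $F_r(x)=0$, then (10) is trivial. Otherwise $b_r>x$ and $x_r\ge x$, while all earlier indices $r'$ have $x_{r'}<u$. Thus $S_k(u)=S^r$, and $h_k(S^r,u)\ge F_r(u)\ge F_r(x)$ proves (10).

*Step 4: the root.* Pool the schedules of the children of the root as in Step 1. Solve each $\mathrm P(S^r)$ within a factor $1-\eta$, and return $S(\mathbf t)$ for the best feasible vector found.

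Let $z=\rho^dZ^*(\mathcal V)-d\delta$. If $z>0$, then (10) shows that $S=\bigcup_{j\in C(0)}S_j(z)$ satisfies
$$\sigma_0(\mathbf h(S,z))\ge\rho^d\sigma_0\big(\mathbf g(Z^*(\mathcal V))\big)=\rho^dZ^*(\mathcal V)\ge z.$$
So $S$ is one of the pooled sets and $\mathrm P(S)$ has value at least $z$. Whatever the sign of $z$, the returned assortment earns at least
$$(1-\eta)z\ge Z^*(\mathcal V)-(dL+1)\eta\bar w-d\delta\ge Z^*(\mathcal V)-\epsilon\bar w.$$
Finally, the sizes $|N_k|$ sum to at most $nd$ over the internal nodes, so we solve $O(ndL)$ programs. $\square$

## 5. Proof of Theorem 1.5

In parts (a)–(d), every nest has dissimilarity parameter $1/2$ and the same known weight $a$. A nest that offers the set $S$ contributes $a\,\pi(S,\mathbf v)$ to the numerator of $f$, where
$$\pi(S,\mathbf v)=\frac{\sum_{i\in S}w_iv_i}{\sqrt{\sum_{i\in S}v_i}},\qquad\pi(\varnothing,\mathbf v)=0.$$
We take $a$ small enough that $D_0\le1$ always holds. Then $f$ lies between half of its numerator and its numerator. The next lemma makes a nest act as a choice of one product.

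**Lemma 5.1 (Cheapest Product Decides).** *Let $B\ge2$ and $\mathbf x\in[0,1]^q$. Set $w_j=B^{2j}$ and $v_j=B^{2x_j-4j}$ for $j=1,\dots,q$. If $j=\min S$, then $B^{x_j}/2\le\pi(S,\mathbf v)\le3B^{x_j}$.*

*Proof.* We have $\pi(\{j\},\mathbf v)=B^{x_j}$. Also, $\sum_{l>j}w_lv_l\le\sum_{l>j}B^{2-2l}\le2w_jv_j$ and $\sum_{l>j}v_l\le\sum_{l>j}B^{2-4l}\le v_j$. $\square$

*Proof of part (a).* Use one such nest with $\mathbf x=(\lambda,1-\lambda,1/4)$ and $\lambda\in[0,1]$. The logarithms of the weights and of the odds are affine in $\lambda$, so both conditions hold. The assortment $\{3\}$ always has $\pi=B^{1/4}$, and every other assortment has worst-case $\pi$ at most $3$. For each $\lambda$, however, one of $\{1\}$ and $\{2\}$ has $\pi\ge B^{1/2}$.

For large $B$, it follows that $S^*(\mathcal V)=\{3\}$ and that the min-max revenue is at least $B^{1/4}Z^*(\mathcal V)/2$. Each $S^*(\{\mathbf v\})$ is a nonempty threshold assortment other than $\{3\}$, so it strictly contains $\{3\}$. $\square$

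*Proof of part (b).* Deciding whether a graph on $q$ vertices has a dominating set of size at most $m\le q$ is NP-hard. Under the exponential time hypothesis, it cannot be done in time $\phi(m)q^{o(m)}$ (Chen et al. 2006).

Take $m$ copies of the nest in Lemma 5.1, with $a=1/m$. Product $(k,j)$ represents vertex $j$ in nest $k$. Let $\mathbf x$ range over the convex hull of $m+q$ scenarios. For each nest, one scenario is the indicator vector of its products. For each vertex $c$, one scenario is the indicator vector of all products whose vertex equals or is adjacent to $c$. The mean utilities are affine in $\mathbf x$, and the input lists the weights in these scenarios.

Say that an assortment *selects* the cheapest product it offers in each nonempty nest. Suppose that it selects a product in every nest and that the selected vertices dominate the graph. Then the selected coordinates sum to at least $1$ in each scenario, and hence for every $\mathbf x$. Some selected coordinate is at least $1/m$, so the worst-case revenue is at least $aB^{1/m}/4$.

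Suppose instead that the selected vertices fail to dominate $c$. At the average of the $m$ nest scenarios and the scenario for $c$, every selected coordinate equals $1/(m+1)$. The worst-case revenue is then at most $3maB^{1/(m+1)}$.

Take $B=(13m2^n)^{m(m+1)}$, where $n=mq$. The instance has size polynomial in $q$, and the ratio of the two bounds exceeds $2^n$. If a dominating set of size at most $m$ exists, then every assortment within a factor $2^n$ of optimal selects one. Both claims follow. $\square$

*Proof of part (c).* Minimum hitting set, which is equivalent to set cover, is NP-hard to approximate within any constant factor (Dinur and Steurer 2014). Take a nonempty family of nonempty subsets of $\{1,\dots,q\}$, and let $\theta=q^{-3}$. The nest has one product for each element, with distinct revenues in $[1,2]$, and a special product with revenue $\theta^{-2}$. Set $a=1/(q+1)$.

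For each set $E$ in the family, one scenario puts weight $1$ on $E$ and $\theta^6$ elsewhere. In this scenario $\pi\ge1$ if $S$ meets $E$, and $\pi=O(q\theta)$ otherwise. A final scenario puts weight $\theta^3$ on the special product and $\theta^2$ elsewhere. If $S$ contains $s\ge1$ elements, then in this scenario $\pi=s^{-1/2}+O(q\theta)$ when the special product is offered, and $\pi=O(q\theta)$ when it is not.

The worst-case $\pi$ is therefore $s^{-1/2}+O(q^{-2})$ if $S$ consists of the special product and a hitting set of size $s$. It is $O(q^{-2})$ otherwise. A constant-factor algorithm for the assortment problem would thus give one for hitting set.

For the second claim, let the only set in the family consist of the cheapest element. The best worst-case $\pi$ is $1+O(q^{-2})$. A threshold assortment that contains this element contains all products, so every threshold assortment has worst-case $\pi=O(q^{-1/2})$. $\square$

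*Proof of part (d).* The last instance has two scenarios, $\mathbf v(0)$ and $\mathbf v(1)$. Fix $q$ so large that no threshold assortment maximizes its worst-case $\pi$. Join the scenarios by the path $\mathbf v(\lambda)$ on which each $v_i(\lambda)^{\alpha/2}$ is affine. Attach two more products to the root, with revenue $K$ and weights $a(1+\lambda)^{1/\alpha}$ and $a(2-\lambda)^{1/\alpha}$. Every $y_i^\alpha$ is now affine in $\lambda\in[0,1]$.

If both new products are offered along with the set $S$ in the nest, then as $a\to0$, the ratio $f/a$ converges uniformly to
$$\pi(S,\mathbf v(\lambda))+K\beta(\lambda),\qquad\beta(\lambda)=(1+\lambda)^{1/\alpha}+(2-\lambda)^{1/\alpha}.$$
Omitting a new product lowers the limit. The function $\beta$ is strictly concave with $\beta(0)=\beta(1)$, so $\beta(\lambda)-\beta(0)\ge c\min\{\lambda,1-\lambda\}$ for some $c>0$. Each $\pi(S,\mathbf v(\cdot))$ is Lipschitz. For large fixed $K$, the minimum over $\lambda$ is therefore at an endpoint for every $S$, and equals $K\beta(0)+\min\{\pi(S,\mathbf v(0)),\pi(S,\mathbf v(1))\}$. All threshold assortments are strictly suboptimal in the limit, and hence for small $a$. $\square$

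*Proof of part (e).* Take one nest of weight $a$, with revenues $(3,1.01,1)$, product weights $(1/2,1,1/2)$ and $\gamma\in[1/4,3/4]$. As $a\to0$, the worst case of $f/a$ tends to $\min_\gamma(\sum_{i\in S}w_iv_i)(\sum_{i\in S}v_i)^{\gamma-1}$. This equals $2$ for $\{1,3\}$. For $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ it equals $1.5\cdot2^{1/4}$, $2.51\cdot1.5^{-3/4}$ and $3.01\cdot2^{-3/4}$, all of which are below $1.9$. $\square$

## 6. Conclusions

With known dissimilarity parameters, revenue thresholds remain optimal for nested logit models of any depth when the mean utilities lie in a compact convex set. Under the separable condition, we also obtain the largest robust assortment, an algorithm that uses polynomially many convex programs, and a union formula for uncertainty at the root. Coupled uncertainty is hard to approximate in general, but our reduction uses very wide ranges of utilities. It remains open what guarantees are possible with many coupled nests when the uncertainty set has small diameter.
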